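# Worst-Case Analysis of Gradient Tracking Is NP-Hard in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite programs (SDPs) used to certify distributed optimization algorithms do not depend on the dimension $d$ of the decision variable, and numerical evidence has suggested that they are tight. We show that for gradient tracking on a given network of $n$ agents, the true worst case depends on $d$ and is NP-hard to determine. Two settings are considered.

First, take two symmetric gossip matrices and any fixed condition ratio above one. It is NP-hard to distinguish linear convergence on all functions in the class from divergence on a quadratic, even with inverse-polynomial margins. This holds for every fixed $d$, and also on instances with $d\ge\sqrt n/3$. The same problem is solvable in polynomial time when $d\ge3\sqrt n$.

Second, take a single nonsymmetric doubly stochastic matrix and a condition ratio close to one. In every dimension, the largest convergent stepsize can exceed every stepsize with a dimension-independent certificate by an arbitrary factor. For each fixed $d$ and $c$, it is NP-hard to approximate within a factor $2^{n^c}$.

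## 1 Introduction

Suppose that each of $n$ agents holds a function $f_i:\mathbb R^d\to\mathbb R$, and that all of them must find

$$x^\star:=\operatorname*{arg\,min}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The $f_i$ belong to the class $\mathcal F(m,L)$ of $m$-strongly convex functions with $L$-Lipschitz gradients. A standard method for (1) is *gradient tracking* [10, 15]:

$$x_i^{k+1}=\sum_{j=1}^n w_{ij}x_j^k-\eta s_i^k,\qquad s_i^{k+1}=\sum_{j=1}^n v_{ij}s_j^k+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k).\tag{2}$$

Here $x_i^0$ is arbitrary and $s_i^0=\nabla f_i(x_i^0)$. The matrices $W=\{w_{ij}\}$ and $V=\{v_{ij}\}$ are doubly stochastic. When they are also symmetric, we call them *gossip matrices*.

Sundararajan, Hu, and Lessard [17] automated the analysis of such methods. Building on [7], they gave one SDP that uses the gossip matrices themselves and a second that uses only their spectral gap. They applied their framework to EXTRA, to NIDS, and to (2) with two gossip matrices. Simulations of EXTRA on random quadratics suggested that the bounds are tight. Later work found further numerical evidence of tightness [18], computed worst cases by performance estimation [4], and derived exact rates of gradient tracking over all graphs with a given connectivity [19].

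Certificates like those of [17] are *dimension-independent*: when they hold, they prove convergence for every $d$. In sensing and coordination problems, however, $d$ is small and known while $n$ is large. We ask whether an SDP, or any efficient test, can give the true worst case for a given network and dimension.

Robust stability of general uncertain systems is NP-hard [3, 11, 14], and its usual convex relaxation can be arbitrarily conservative [20]. Those results are free to choose the system. Here the algorithm is fixed, the network enters only through stochastic weights, and convergence must be proved for all nonquadratic functions as well.

**Main contributions.** We prove three results.

1. For (2) with two gossip matrices and any fixed $L/m>1$, it is NP-hard to distinguish convergence on all of $\mathcal F(m,L)$ from divergence on a quadratic. Moreover, for every $d$ there is a network of $8d(d+3)$ agents on which the method always converges in $\mathbb R^d$ but can diverge in $\mathbb R^{d+1}$ (Theorem 5).
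2. For (2) with one nonsymmetric matrix $V=W$ and $L/m$ close to one, the largest convergent stepsize can drop by an arbitrary factor from dimension $d$ to $d+1$. It is also NP-hard to approximate (Theorem 7).
3. For linear algorithms with one gradient evaluation per agent and iteration, the worst case over quadratics stops changing once $d\ge3\sqrt n$, and a family of SDPs then describes it exactly (Theorem 8). The problem in item 1 is therefore easy for $d\ge3\sqrt n$, although it is still hard for $d\ge\sqrt n/3$.

The hard networks are complete graphs with specially chosen weights, and convergence on them is linear but slow. We make no hardness claim for EXTRA, or for (2) with a single symmetric matrix.

Section 2 introduces the geometric problem behind both reductions. Sections 3 and 4 treat convergence and stepsize tuning, and Section 5 treats high dimension.

## 2 Preliminaries

**Notation.** Let $\Pi:=\frac1n11^{\mathsf T}$ and $\Pi^\perp:=I-\Pi$. We stack the agents' vectors in $(\mathbb R^d)^n$, on which an $n\times n$ matrix $A$ acts as $A\otimes I_d$. A superscript $+$ denotes the next iterate, and $\Delta E:=E^+-E$. The imaginary unit is $\mathrm i$. The orthogonal projection onto the span of $q$ is $\operatorname{proj}_q$, with $\operatorname{proj}_0=0$. We use the following standard inequality; see [7].

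**Proposition 1.** *If $f\in\mathcal F(m,L)$, $y=x-x'$, and $u=\nabla f(x)-\nabla f(x')$, then $\langle u-my,\ Ly-u\rangle\ge0$.*

Next we put (2) in error coordinates.

**Lemma 2.** *Let $A:=I-W$, $B:=I-V$, and $K:=BA$. Define $e_i:=x_i-x^\star$, $g_i:=\eta(\nabla f_i(x_i)-\nabla f_i(x^\star))$, and $v:=\eta s-g-Be$. Then $\Pi v=0$ and*

$$e^+=e-g-(A+B)e-v,\qquad v^+=v+Ke.\tag{3}$$

*For quadratics with Hessians $Q=\operatorname{diag}(Q_1,\dots,Q_n)$, every initial state $\xi=(e,v)$ with $\Pi v=0$ occurs for some linear terms and some $x^0$. A number $z\ne1$ is an eigenvalue of (3) if and only if*

$$(z-1)I+\eta Q+A+B+\frac{K}{z-1}\quad\text{is singular.}\tag{4}$$

**Proof.** The sum $\sum_i(s_i-\nabla f_i(x_i))$ is conserved and initially zero, so $\Pi v=0$. The first equation in (3) restates $e^+=We-\eta s$. For the second,

$$v^+=\eta Vs-g-B(We-\eta s)=\eta s-g-BWe=v+BAe.$$

To obtain a given initial state, take $x^0=e$ and $\nabla f_i(0)=(v+Be)_i/\eta$, so that $x^\star=0$. Substituting $v=Ke/(z-1)$ into (3) gives (4). ∎

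Both reductions start from the following object. An *orthogonality system* of size $M$ is a nonzero rational subspace $\mathcal S\subseteq\mathbb R^M\times\mathbb R^M$. An element of $\mathcal S\otimes\mathbb R^d$ or $\mathcal S\otimes\mathbb C^d$ is a family of pairs of vectors $(p_j,q_j)_{j=1}^M$ that obeys the linear relations defining $\mathcal S$.

The system is *solvable in dimension $d$* if some nonzero element of $\mathcal S\otimes\mathbb R^d$ has $\langle p_j,q_j\rangle=0$ for all $j$. It has *margin $\gamma$ in dimension $d$* if

$$\sum_j|\langle p_j,q_j\rangle|^2\ \ge\ \gamma\Big(\sum_j\big(\|p_j\|^2+\|q_j\|^2\big)\Big)^2\qquad\text{on }\mathcal S\otimes\mathbb C^d.\tag{5}$$

Orthogonality constraints in fixed dimension are a familiar source of hardness [13]. We need a version with a margin. Recall that *positive one-in-three satisfiability* is NP-complete [16]. It asks for an assignment that makes exactly one variable true in each of a given list of triples.

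**Lemma 3.** *Let $d\ge1$.*

1. *There is a system of size $d(d+3)/2$ that is solvable in dimension $d+1$ and has a positive margin in dimension $d$.*
2. *From a positive one-in-three formula of length $N$, one can construct in time polynomial in $N$ and $d$ a system of size $d^2/2+O(dN)$ and a number $\gamma\ge1/\operatorname{poly}(N,d)$. If the formula is satisfiable, the system is solvable in dimension $d$. Otherwise it has margin $\gamma$ in dimension $d$.*

**Proof.** In both parts the pairs are linear combinations of free vectors. Scale the free vectors to have mean squared norm one, and let $\omega:=\max_j|\langle p_j,q_j\rangle|$. The sum on the right of (5) is then polynomially bounded, so it suffices to bound $\omega$ from below.

(1) Take free vectors $y_0,\dots,y_d$. Use the pairs $(y_j,y_l)$ for $j<l$ and $(y_j+y_0,\ y_j-y_0)$ for $j\ge1$. An orthonormal basis of $\mathbb R^{d+1}$ is a solution. In general, the Gram matrix of the $y_j$ is entrywise within $2\omega$ of the identity. In $\mathbb C^d$ it is singular, so $\omega\ge1/(2d+2)$.

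(2) Take free vectors $y_0,\dots,y_{d-1}$ and a vector $z_l$ for each variable. Use the pairs

- $(y_j,y_l)$ for $j<l$, and $(y_j,z_l)$ for $j\ge1$ and all $l$;
- $(b+y_0,\ b-y_0)$ for every free vector $b$ other than $y_0$;
- $(y_0,\ y_0+z_{l_1}+z_{l_2}+z_{l_3})$ for every triple $(l_1,l_2,l_3)$.

A satisfying assignment gives a solution with the $y_j$ orthonormal, $z_l=y_0$ for true variables, and $z_l=-y_0$ for false ones.

Conversely, consider vectors in $\mathbb C^d$ with $d\omega$ small. The second group of pairs shows that all squared norms are within $2\omega$ of one and that $|\operatorname{Im}\langle y_0,z_l\rangle|\le\omega$. The square matrix with columns $y_0,\dots,y_{d-1}$ thus has squared singular values within $2d\omega$ of one. Hence $\sum_j|\langle y_j,z_l\rangle|^2=1+O(d\omega)$.

The terms with $j\ge1$ are at most $\omega^2$, so $\langle y_0,z_l\rangle=\sigma_l+O(d\omega)$ with $\sigma_l\in\{\pm1\}$. Each triple gives $1+\sigma_{l_1}+\sigma_{l_2}+\sigma_{l_3}=O(d\omega)$. If $d\omega$ is below a small absolute constant, these integers vanish and the formula is satisfiable. ∎

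In the proofs of Lemmas 4 and 6, $O(\cdot)$ hides a fixed polynomial in $n$ and $1/\gamma$. A parameter is *small* if it is below the reciprocal of a suitable such polynomial. In Lemma 4 these polynomials may also depend on the fixed condition ratios. They never depend on the dimension or on the functions.

## 3 Hardness of deciding convergence

Fix rationals $0<m<L$. An instance of the *convergence problem* consists of rational gossip matrices $W,V$, a rational stepsize $\eta$, and integers $d$ and $1/\delta$ written in unary. We are promised that one of the following holds, and must decide which.

- **(C)** For all $f_i\in\mathcal F(m,L)$ on $\mathbb R^d$, every trajectory satisfies $\|\xi^k\|\le\delta^{-1}(1-\delta)^k\|\xi^0\|$.
- **(D)** For some quadratics $f_i\in\mathcal F(m,L)$ on $\mathbb R^d$, the iteration (3) has an eigenvalue of modulus at least $1+\delta$.

The key lemma encodes an arbitrary orthogonality system in a pair of gossip matrices.

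**Lemma 4.** *Fix rationals $0<m\le m'<L$. Given a system $\mathcal S$ of size $M$ and a rational $\gamma\in(0,1)$, one can construct in polynomial time positive gossip matrices $W,V$ on $n=16M$ agents, a stepsize $\eta$, and $\delta\ge1/\operatorname{poly}(n,1/\gamma)$ such that the following hold for every $d$.*

1. *If $\mathcal S$ is solvable in dimension $d$, then (D) holds with quadratics in $\mathcal F(m',L)$.*
2. *If $\mathcal S$ has margin $\gamma$ in dimension $d$, then (C) holds.*

The idea is to make sign-alternating errors in a subspace $U$ grow slightly, and to let the commutator of $W$ and $V$ leak them into a damped subspace. The functions can stop the leak only if every agent sees the error and the leak in nearly orthogonal directions.

**Proof.** *Construction.* For each $j$, create sixteen agents labelled by the pairs

$$(\pm p_j,\pm q_j),\qquad(\pm q_j,\pm p_j),\qquad(\pm(p_j\pm q_j),\,0),\qquad(0,\,\pm(p_j\pm q_j)),$$

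where all signs are independent. For $(p,q)\in\mathcal S$, let $X(p,q)$ and $Y(p,q)$ list the first and second entries of the labels. Then

$$\|X(p,q)\|^2=\|Y(p,q)\|^2=8\sum_j\big(\|p_j\|^2+\|q_j\|^2\big).\tag{6}$$

By the sign symmetry, the ranges of $X$ and $Y$ are orthogonal to each other and to $1$.

Let $P$ be the orthogonal projection onto $U:=\operatorname{range}X$. Let $T$ send $X(p,q)$ to $Y(p,q)$ and vanish on $U^\perp$. Both matrices are rational, with $T^{\mathsf T}T=P$ and $PT=0$. Put $\Omega:=T-T^{\mathsf T}$ and $\kappa:=L/m$.

Choose $t:=\min\{\frac1{4n},\frac1{24\kappa},1-\frac{m'}L\}$ and a small $h$ with $1/h$ an integer. Define $W=I-A$ and $V=I-B$ by

$$A:=h\big(\Pi^\perp+t(P+T+T^{\mathsf T})\big),\qquad B:=h\big(\Pi^\perp+t(P-T-T^{\mathsf T})\big).$$

The off-diagonal entries of $A$ and $B$ are at most $h(2t-1/n)<0$, so $W$ and $V$ are positive gossip matrices. Multiplying out gives

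$$K=h^2\big(\Pi^\perp+2tP-t^2TT^{\mathsf T}-t^2\Omega\big).$$

Set $\nu:=2h(1+t)-\frac12h^2(1+2t)$ and $\theta:=\frac12h^2t^2$. Then

$$A+B-\tfrac12K=\nu I-S+\theta\Omega,\qquad S:=\nu\Pi+(2h-h^2)t(\Pi^\perp-P)-\theta TT^{\mathsf T}.\tag{7}$$

The symmetric matrix $S$ vanishes on $U$, and its eigenvalues on $U^\perp$ lie in $[ht,3h]$. Finally, take

$$\eta:=(2-\nu+h^4)/L,\qquad\delta:=h^4/2,$$

and note that $\eta L\le2$.

*Divergence.* Let $(p,q)$ be a solution, and write $X,Y$ for the corresponding vectors in $(\mathbb R^d)^n$. Every agent has $X_i\perp Y_i$. Choose $Q_i:=LI-(L-m')\operatorname{proj}_{Y_i}$, so that $QX=LX$ and $QY=m'Y$.

The span of $X$ and $Y$ is invariant under $A$, $B$, and $Q$. On it, the matrix (4) at $z=-1-\zeta$ is

$$F(\zeta)=\begin{bmatrix}\eta L+2h(1+t)&0\\0&\eta m'+2h\end{bmatrix}-(2+\zeta)I-\frac{h^2}{2+\zeta}\begin{bmatrix}1+2t&t^2\\-t^2&1-t^2\end{bmatrix}.$$

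At $\zeta=\delta$ we have $F_{11}\ge h^4/2$ and $F_{22}\le-(1-m'/L)$. Therefore

$$\det F(\delta)\le-\tfrac12h^4(1-m'/L)+\tfrac14h^4t^4<0.$$

Since $\det F(\zeta)\to+\infty$ as $\zeta\to\infty$, there is an eigenvalue $z<-1-\delta$. This proves part 1.

*Energy estimate.* Now let the $f_i\in\mathcal F(m,L)$ be arbitrary. Define

$$w:=v+\tfrac12Ke,\qquad a:=e+\tfrac12w,\qquad b:=\tfrac12(e+e^+),\qquad\psi:=\eta Le-g,$$

and $G:=h^4I-S+\theta\Omega$. Then $\Pi w=0$, and (3) and (7) become

$$2b=\psi-w-Ge,\qquad w^+=w+Kb,\qquad a^+=-(a-\psi+R),\tag{8}$$

where $R:=Ge-\frac12Kb$. Proposition 1 gives $\|\psi_i\|^2\le\eta(L-m)\langle\psi_i,e_i\rangle$. Since $\eta L\le2$, it follows that

$$D_i:=2\langle\psi_i,e_i\rangle-\|\psi_i\|^2\ \ge\ \|\psi_i\|^2/\kappa.$$

Define the energy and the dissipation by

$$E:=\|a\|^2+h^{-2}\|w\|^2,\qquad D:=\sum_iD_i+\|w\|^2+\langle a,Sa\rangle.$$

We have $\|\psi\|^2\le\kappa D$, $\|Sa\|^2\le3hD$, and $\|a-Pa\|^2\le D/(ht)$. Also $\|G\|=O(h)$ and $\|b\|\le\sqrt{\kappa D}+\|Ge\|$. Consequently,

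$$\|G^{\mathsf T}a\|,\ \|Ge\|,\ \|R\|=O\big(\sqrt{hD}+h^2\sqrt E\big),\qquad R=\theta\Omega a+O\big(\sqrt{hD}+h^4\sqrt E\big).\tag{9}$$

By (8), every agent satisfies

$$\Delta\|a_i\|^2=-D_i-\langle w_i,\psi_i\rangle+2\langle a_i-\psi_i,R_i\rangle+\|R_i\|^2.\tag{10}$$

Because $\Omega$ is skew-symmetric,

$$2\langle a,R\rangle=2h^4\|a\|^2-2\langle a,Sa\rangle-\langle G^{\mathsf T}a,w\rangle-\langle a,Kb\rangle.$$

Write $\varepsilon:=\sqrt h\,D+h^2\sqrt{DE}+h^4E$. Summing (10) and using (9) gives

$$\Delta\|a\|^2=-\sum_iD_i-\langle w,\psi\rangle-2\langle a,Sa\rangle+O(\varepsilon).$$

Since $\|h^{-2}K-\Pi^\perp\|\le3t$ and $\Pi w=0$, equation (8) also gives

$$h^{-2}\Delta\|w\|^2\le\langle w,\psi\rangle-\|w\|^2+6t\sqrt\kappa\,D+O(\varepsilon).$$

Add these two relations. Using $6t\sqrt\kappa\le\frac14$ and Young's inequality on $h^2\sqrt{DE}$, we obtain

$$\Delta E\le-\tfrac12D+O(h^4E).\tag{11}$$

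This estimate holds in every dimension, and it allows slow growth.

*Using the dimension.* Write $Pa=X(p,q)$ with $(p,q)\in\mathcal S\otimes\mathbb R^d$, so that $\Omega Pa=Y(p,q)$. Put $\varrho:=D+\sqrt{hDE}+h^4E$, and note that $\theta\|a-Pa\|\sqrt E=O(\varrho)$. By (9) and (10),

$$\Delta\|a_i\|^2=2\theta\langle X_i(p,q),Y_i(p,q)\rangle+O(\varrho).\tag{12}$$

Indexing the agents by their labels, define

$$c_j:=\|a_{(p_j,-q_j)}\|^2,\qquad\ell_j:=\tfrac14\big(\|a_{(p_j+q_j,0)}\|^2-\|a_{(p_j-q_j,0)}\|^2\big),\qquad\Psi:=\sum_jc_j\ell_j.$$

By polarization, $\ell_j=\langle p_j,q_j\rangle+O(\|a-Pa\|\sqrt E)$. By (12),

$$\Delta c_j=-2\theta\langle p_j,q_j\rangle+O(\varrho),\qquad\Delta\ell_j=O(\varrho).$$

We have $\Delta(c_j\ell_j)=\ell_j\Delta c_j+c_j^+\Delta\ell_j$, and $c_j^+\le E^+\le2E$ by (11). The margin (5) and the identity (6) therefore give

$$\Delta\Psi=-2\theta\sum_j\langle p_j,q_j\rangle^2+O(E\varrho)\ \le\ -\frac{\theta\gamma}{32}\|Pa\|^4+O(E\varrho).$$

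Moreover, $E-\|Pa\|^2=O(D/h^2)$ and $\theta\le h^2$. We may thus replace $\|Pa\|^4$ by $E^2$ in this bound.

Now consider the quartic function

$$\Phi:=E^2+h^{3/2}\Psi,$$

which lies between $E^2/2$ and $2E^2$. By (11), $\Delta(E^2)\le-\frac12ED+O(h^4E^2)$. By Young's inequality, the error $h^{3/2}\,O(E\varrho)$ is at most $\frac12ED+O(h^4E^2)$. Hence, for small $h$,

$$\Delta\Phi\le\Big(-\frac{t^2\gamma}{64}h^{7/2}+O(h^4)\Big)E^2\le-8h^4\Phi.$$

Finally, $\|\xi\|=O(\sqrt E)$ and $\sqrt E=O(\|\xi\|/h)$. Thus $\|\xi^k\|\le O(1/h)(1-2h^4)^k\|\xi^0\|$, which implies (C). ∎

Adding a small correction to make an energy strictly decreasing is a classical device [8]. Here the correction is effective only in low dimension. We now state the first main result.

**Theorem 5 (Convergence).** *Fix rationals $0<m\le m'<L$, and consider (2) with two gossip matrices.*

1. *For every $d\ge1$, there are $W,V$ on $8d(d+3)$ agents and a stepsize $\eta$ such that (2) converges linearly for all $f_i\in\mathcal F(m,L)$ on $\mathbb R^d$, but diverges for some quadratics in $\mathcal F(m',L)$ on $\mathbb R^{d+1}$.*
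2. *The convergence problem is NP-hard for every fixed $d\ge1$. It is also NP-hard when restricted to instances with $d\ge\sqrt n/3$.*

**Proof.** Apply Lemma 4 to the two systems of Lemma 3. In the second system, satisfiable formulas give (D) and unsatisfiable formulas give (C). The number of agents is $n=8d^2+O(dN)$. If $d$ is a large enough constant multiple of $N$, then $n\le9d^2$. ∎

**Consequence for SDP certificates.** In part 1, the ratio $L/m$ may be arbitrarily large and $L/m'$ arbitrarily close to one. For example, the method may converge in $\mathbb R^d$ for condition ratio $10^6$, while no dimension-independent certificate exists for condition ratio $1.01$ with the same $L$, $\eta$, $W$, and $V$. Richer multipliers or Lyapunov functions cannot repair this as long as they apply in all dimensions.

## 4 Hardness of tuning the stepsize

The stepsize in Section 3 is close to the stability boundary, so one might still hope that an SDP gives a good approximation to the largest convergent stepsize. We rule this out for a single nonsymmetric matrix.

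Let $V=W$ be positive and doubly stochastic. Let $\eta_d^\star$ be the supremum of the stepsizes for which (2) converges to $x^\star$ for all $f_i\in\mathcal F(m,L)$ on $\mathbb R^d$ and all $x^0$. This number is positive [10, 15].

**Lemma 6.** *Given a system $\mathcal S$ of size $M$ and rationals $\gamma\in(0,1)$ and $\Lambda>1$, one can construct in polynomial time a rational positive doubly stochastic $W$ on $n=24M$ agents, and a rational $\tau\in(0,1)$ depending only on $M$ and $\gamma$. With $m=1-\tau$ and $L=1+\tau$, the following hold for every $d$.*

1. *If $\mathcal S$ is solvable in dimension $d$, then for every $\eta\ge1/\Lambda$ the method diverges for some quadratics in $\mathcal F(m,L)$ on $\mathbb R^d$.*
2. *If $\mathcal S$ has margin $\gamma$ in dimension $d$, then the method with $\eta=1$ converges linearly for all $f_i\in\mathcal F(m,L)$ on $\mathbb R^d$.*

**Proof.** *Construction.* For each $j$, create four rings of six agents. Label the rings by

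$$(p_j+\mathrm iq_j,\ \pm q_j),\qquad(p_j+q_j,\ \pm\mathrm iq_j).$$

Two rings are *partners* if their labels differ only in the sign. As before, let $X,Y:\mathcal S\otimes\mathbb C\to\mathbb C^{4M}$ list the first and second entries. Their ranges are orthogonal, $X$ is injective, and

$$\tfrac12\|Y(p,q)\|^2\le\|X(p,q)\|^2\le8\sum_j\big(\|p_j\|^2+\|q_j\|^2\big).\tag{13}$$

Define $U$, $P$, and $T$ as before, now over $\mathbb C$, and let $\Omega:=T-T^*$.

Index the agents by a ring $r$ and a position $l\in\mathbb Z_6$. Embed $\mathbb C^{4M}$ in $\mathbb R^n$ by

$$\iota(a)_{r,l}:=3^{-1/2}\operatorname{Re}\big(e^{\mathrm i\pi l/3}a_r\big).$$

On each ring, $\iota(a)$ sums to zero and $\sum_l\langle\iota(a)_{r,l},\iota(b)_{r,l}\rangle=\operatorname{Re}\langle a_r,b_r\rangle$. We identify $\mathcal M:=\operatorname{range}\iota$ with $\mathbb C^{4M}$.

Let $(Cx)_{r,l}:=x_{r,l-1}$ and $H_0:=\alpha\Pi^\perp+I-C$, where $\alpha:=(\sqrt3-1)/2$. The matrix $H_0$ is normal and acts on $\mathcal M$ as multiplication by $\frac{\sqrt3}2(1+\mathrm i)$. Its other eigenvalues on $1^\perp$ are $\alpha$, $\alpha+\frac32\pm\frac{\sqrt3}2\mathrm i$, and $\alpha+2$. The squares of these have real parts above $\frac18$.

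Let $t:=c_0/n$ for a small absolute constant $c_0$, choose $\tau$ small, and put $\theta:=\tau^{3/2}$. Define $H:=H_0$ on $\mathcal M^\perp$. On $\mathcal M$, define

$$H:=\tfrac{\sqrt3}2(1+\mathrm i)\,e^{\mathrm i\tau^4/2}\big(I-\mathrm it(I-P)-\mathrm i\theta\Omega\big)^{1/2},$$

where the square root is given by the binomial series. Thus, on $\mathcal M$,

$$H^2=\tfrac32e^{\mathrm i\tau^4}\big(\mathrm iI+t(I-P)+\theta\Omega\big).\tag{14}$$

As a real $n\times n$ matrix, $H$ has zero row and column sums. It differs from $H_0$ in norm by at most an absolute constant times $t+\tau$, so its off-diagonal entries are at most $-\alpha/(2n)$.

Below we choose a tolerance $\omega_0\le\tau^7$ with polynomially many bits. Let $\tilde H$ be rational, with zero row and column sums and $\|\tilde H-H\|\le\omega_0$. It is obtained by rounding $H$ and multiplying on both sides by $\Pi^\perp$. Set

$$h:=\omega_0/\Lambda,\qquad W:=I-h\tilde H.$$

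*Divergence.* Let $(p,q)$ be a real solution and $a:=X(p,q)$. The solution spans at most $2M$ dimensions, so we may assume $d\le n$. Give all agents of ring $r$ the Hessian

$$Q_r:=\begin{cases}I\mp\theta\operatorname{proj}_{q_j}&\text{if the label is }(p_j+\mathrm iq_j,\pm q_j),\\ I\pm\theta\operatorname{proj}_{q_j}&\text{if the label is }(p_j+q_j,\pm\mathrm iq_j).\end{cases}$$

Since $p_j\perp q_j$, we have $Qa=a-\mathrm i\theta Ta$. By (14), $H^2a=-\lambda_0Qa$, where $\lambda_0:=-\frac32\mathrm ie^{\mathrm i\tau^4}$. Hence $\lambda_0$ is a root of $\det(\lambda Q+H^2)$, and $\operatorname{Re}\lambda_0=\frac32\sin\tau^4>\tau^4$.

With $z=1+h^2\lambda/\eta$ and $\omega:=h/\eta$, condition (4) reads

$$\det\big(\lambda Q+\tilde H^2+2\omega\lambda\tilde H+\omega^2\lambda^2I\big)=0.\tag{15}$$

The polynomial $\det(\lambda Q+H^2)$ has degree $nd$ and leading coefficient at least $2^{-nd}$. Some circle about $\lambda_0$ with radius in $(\tau^4/2,\tau^4)$ stays at distance at least $\tau^4/(4nd+4)$ from all its roots. On this circle, its modulus is at least $(\tau^4/(8n^2+8))^{n^2}$.

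If $\omega\le\omega_0$, the determinant in (15) differs from it on that circle by at most $C_0^{n^2}\omega_0$, for an absolute constant $C_0$. Choose $\omega_0$ so that this is below the preceding bound. By Rouché's theorem, (15) then has a root with $\operatorname{Re}\lambda>0$, which gives $|z|>1$. Every $\eta\ge1/\Lambda$ has $\omega\le\omega_0$, so part 1 follows.

*The slow dynamics.* Let $\eta=1$ and

$$\varphi_i(e):=f_i(x^\star+e)-f_i(x^\star)-\langle\nabla f_i(x^\star),e\rangle.$$

The convex conjugates satisfy $\varphi_i^*(u)=(\frac12+O(\tau))\|u\|^2$ and $\nabla\varphi_i^*(u)=u+O(\tau\|u\|)$. We first study the flow

$$\dot u=-H^2y,\qquad y_i:=\nabla\varphi_i^*(u_i),\qquad\Pi u=0.$$

Let $E_r:=\sum_l\varphi_{r,l}^*(u_{r,l})$ and $E:=\sum_rE_r$. Let $\sigma$ be the norm of the component of $y$ orthogonal to both $1$ and $\iota(U)$. By (14) and the spectrum of $H_0$,

$$\dot E=-\langle y,H^2y\rangle\le-t\sigma^2+O(\tau^4\|u\|^2).\tag{16}$$

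Let $\iota(a)$ be the projection of $u$ onto $\iota(U)$, and write $a=X(p,q)$ with $(p,q)\in\mathcal S\otimes\mathbb C^d$. Since $\Pi u=0$ and $y=u+O(\tau\|u\|)$,

$$\|u-\iota(a)\|=O(\sigma+\tau\|u\|).\tag{17}$$

Define $\ell_r:=\operatorname{Re}\langle a_r,(Ta)_r\rangle$ and $\Psi:=\sum_rE_r\ell_r$. On the four rings of index $j$, the values of $\ell_r$ are $\pm\operatorname{Re}\langle p_j,q_j\rangle$ and $\pm\operatorname{Im}\langle p_j,q_j\rangle$. By (5), (13), and (17),

$$\sum_r\ell_r^2\ge\frac\gamma{32}\|a\|^4\ge\frac\gamma{32}\|u\|^4-O\big(\sigma\|u\|^3+\tau\|u\|^4\big).\tag{18}$$

To differentiate $E_r$, let $\iota(a')$ be the projection of $y$ onto $\iota(U)$, so that $a'=a+O(\tau\|u\|)$. By (14),

$$H^2y=\tfrac32\,\iota(\mathrm ia'+\theta Ta')+O(\sigma+\tau^4\|u\|).$$

Pair this with $y$ on ring $r$. The consensus component of $y$ is orthogonal to $\mathcal M$ on each ring, and $\operatorname{Re}\langle a_r',\mathrm ia_r'\rangle=0$. Therefore

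$$\dot E_r=-\tfrac32\theta\ell_r+O\big(\sigma\|u\|+\tau^2\|u\|^2\big).\tag{19}$$

Next, (14) gives $\dot a=-\frac32\mathrm ia+O(\tau\|u\|)$. A common phase rotation of $a$ leaves $\ell_r$ unchanged, so $\dot\ell_r=O(\tau\|u\|^2)$. Partners $r,r'$ have $\ell_{r'}=-\ell_r$ and $a_{r'}=a_r$. By (17), they also have $E_r-E_{r'}=O(\sigma\|u\|+\tau\|u\|^2)$. Summing over pairs of partners gives

$$\sum_rE_r\dot\ell_r=O\big(\sigma\|u\|^3+\tau^2\|u\|^4\big).\tag{20}$$

Let $\Phi:=E^2+\tau^2\Psi$, which lies between $\|u\|^4/8$ and $\|u\|^4$. Combining (16) with (18)–(20), we find

$$\dot\Phi\le-2tE\sigma^2-\frac\gamma{32}\tau^{7/2}\|u\|^4+O\big(\tau^2\sigma\|u\|^3+\tau^4\|u\|^4\big)\le-\tau^4\|u\|^4.$$

The last step uses Young's inequality and the smallness of $\tau$. Since $\|\nabla\Phi\|=O(\|u\|^3)$ and $\omega_0\le\tau^7$, the bound persists with $\tau^4/2$ in place of $\tau^4$ when $H$ is replaced by $\tilde H$.

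*The discrete dynamics.* With $u:=-v$, equation (3) is

$$e^+=e-\nabla\varphi(e)+u-2h\tilde He,\qquad u^+=u-h^2\tilde H^2e.$$

Let $\chi:=e-y$. We have $u=\nabla\varphi(y)$, and $e\mapsto e-\nabla\varphi(e)$ is $\tau$-Lipschitz. Hence $\|\chi^+\|\le\frac12\|\chi\|+O(h\|u\|)$, and so

$$\|\chi^+\|^4\le\tfrac12\|\chi\|^4+O(h^4\|u\|^4).$$

The gradient of $\Phi$ is locally Lipschitz with constant $O(\|u\|^2)$. Taylor's formula therefore gives

$$\Delta\Phi\le-\tfrac12h^2\tau^4\|u\|^4+O\big(h^2\|u\|^3\|\chi\|+h^4\|u\|^4+h^4\|\chi\|^4\big).$$

By Young's inequality, the error term is at most $\frac14\|\chi\|^4+O(h^{8/3}\|u\|^4)$. Since $h\le\tau^7$, the function $\Phi+\|\chi\|^4$ contracts by a factor of at most $1-h^2\tau^4/4$ at every step. This proves part 2. ∎

**Theorem 7 (Stepsize).** *Consider (2) with $V=W$ positive and doubly stochastic, and let $d\ge1$.*

1. *There are $0<m<L$ such that for every $\Lambda>1$, some $W$ on $12d(d+3)$ agents has $\eta_d^\star\ge\Lambda\,\eta_{d+1}^\star$. In particular, $\eta_d^\star$ is at least $\Lambda$ times every stepsize that has a dimension-independent certificate.*
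2. *For every fixed $d$ and $c>0$, it is NP-hard to approximate $\eta_d^\star$ within a factor $2^{n^c}$, given rational $W$, $m$, and $L$ in binary.*

**Proof.** Apply Lemma 6 to the systems of Lemma 3. The first system gives $\eta_d^\star\ge1$ and $\eta_{d+1}^\star\le1/\Lambda$. The second gives $\eta_d^\star\le1/\Lambda$ for satisfiable formulas and $\eta_d^\star\ge1$ for unsatisfiable ones. An integer $\Lambda>4^{n^c}$ has polynomially many bits. ∎

## 5 An exact SDP in high dimension

Finally, we show that the order $\sqrt n$ in Theorem 5 is best possible. Consider any algorithm whose error dynamics on quadratics, restricted to the subspace of admissible states, have the form

$$\xi^+=\mathcal A\xi+\mathcal Bu,\qquad y=\mathcal C\xi,\qquad u_i=Q_iy_i,\qquad m_iI\preceq Q_i\preceq L_iI.\tag{21}$$

Here $\mathcal A,\mathcal B,\mathcal C$ are real matrices that act identically on all $d$ coordinates. Let $M_Q$ be the iteration matrix. For $z\in\mathbb C$, let $r_d(z)$ be the minimum, over admissible $Q$ in dimension $d$, of the smallest singular value of $zI-M_Q$.

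For a Hermitian matrix $Z$ indexed by the rows of $(\xi,u)$, let $Z_i$ be the $2\times2$ matrix it induces on $(y_i,u_i)$. Define $r(z)^2$ to be the value of the SDP

$$\begin{aligned}\text{minimize}\quad&\operatorname{tr}\Big(\begin{bmatrix}zI-\mathcal A&-\mathcal B\end{bmatrix}Z\begin{bmatrix}zI-\mathcal A&-\mathcal B\end{bmatrix}^*\Big)\\ \text{subject to}\quad&Z\succeq0,\qquad\operatorname{tr}Z_{\xi\xi}=1,\\ &Z_i\text{ is real},\qquad\operatorname{tr}\left(\begin{bmatrix}-2m_iL_i&m_i+L_i\\m_i+L_i&-2\end{bmatrix}Z_i\right)\ge0\quad\text{for all }i.\end{aligned}\tag{22}$$

These constraints are the dual form [9] of the scalings of Fan, Tits, and Doyle [5]. That scaled bounds become exact for large blocks goes back to [2]. We obtain an explicit dimension from the rank reduction argument of Barvinok [1] and Pataki [12].

**Theorem 8 (High dimension).** *If $d\ge3\sqrt n$, then $r_d(z)=r(z)$ for all $z$. In particular, the largest spectral radius of (21) over all admissible quadratics is $\max\{|z|:r(z)=0\}$, which does not depend on $d$.*

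**Proof.** Take an admissible $Q$ and a complex unit vector $\xi$. The Gram matrix of the rows of $(\xi,Q\mathcal C\xi)$ is feasible for (22), with objective $\|(zI-M_Q)\xi\|^2$. Thus $r(z)\le r_d(z)$.

Conversely, the feasible set of (22) is compact. Apart from $Z\succeq0$, it is described by $2n+1$ real linear functionals. Fix their values at an optimum, and choose an optimal extreme point $Z=FF^*$ of the resulting set, where $F$ has full column rank $k$.

If $k^2>2n+1$, some nonzero Hermitian $\Gamma$ would make all the functionals vanish on $F\Gamma F^*$. Then $F(I\pm\epsilon\Gamma)F^*$ would lie in the set for small $\epsilon$, contradicting extremality. Hence $2k\le2\lfloor\sqrt{2n+1}\rfloor\le3\sqrt n$.

The rows of $F$ give vectors $y_i,u_i\in\mathbb C^k$. Put $w_i:=u_i-\frac{L_i+m_i}2y_i$. The constraints say that $\langle y_i,w_i\rangle$ is real and $\|w_i\|\le\frac{L_i-m_i}2\|y_i\|$. If $w_i\ne0$, there is therefore a Hermitian unitary $R_i$, either a Householder reflection or the identity, that maps $y_i/\|y_i\|$ to $w_i/\|w_i\|$. Set

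$$Q_i:=\frac{L_i+m_i}2I+\frac{\|w_i\|}{\|y_i\|}R_i,$$

omitting the second term if $w_i=0$. Then $Q_iy_i=u_i$ and $m_iI\preceq Q_i\preceq L_iI$.

The real symmetric matrix $\left[\begin{smallmatrix}\operatorname{Re}Q_i&-\operatorname{Im}Q_i\\ \operatorname{Im}Q_i&\operatorname{Re}Q_i\end{smallmatrix}\right]$ obeys the same bounds, and the isometry $y\mapsto(y,-\mathrm iy)/\sqrt2$ intertwines it with $Q_i$. This realizes the optimum in dimension $2k$, and hence in every larger dimension. ∎

**Corollary 9.** *The convergence problem is solvable in polynomial time on instances with $d\ge3\sqrt n$.*

**Proof.** If $\eta L>2$, the identical quadratics $\frac L2\|x\|^2$ violate (C), so we answer (D). Otherwise, replace $v$ by $\Pi^\perp v$ on the right side of (3). This only adds zero eigenvalues and gives a system of the form (21) with $\|M_Q\|\le11$.

Under (C), the Neumann series and Theorem 8 give $r(z)\ge\delta^2$ whenever $|z|\ge1$. Under (D), $r$ vanishes somewhere in the annulus $1\le|z|\le11$. The function $r=r_d$ is $1$-Lipschitz. It therefore suffices to solve (22) to accuracy $\delta^4/4$ on a rational $\delta^2/4$-net of the annulus, which has $O(\delta^{-4})$ points.

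The feasible set is bounded and has an explicit relative interior point. To obtain it, let $\xi$ have covariance $I/(2n)$, and let $u_i$ be $\frac{L+m}2y_i$ plus independent noise of variance $(L-m)^2/(16n)$. The ellipsoid method [6] thus solves each SDP to the required accuracy in polynomial time. ∎

**Remark 10.** *Corollary 9 separates (C) from (D) by searching for a divergent quadratic. It does not compute the worst-case rate over nonquadratic functions.*
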